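# Evolutionary games with facilitators on networks of large degree: When does selection favor the dominant strategy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-strategy games, with or without cooperation facilitators, on connected undirected weighted networks in which no neighbor carries more than a fraction $1/k$ of a player's contacts. Payoffs are averaged over contacts, strategies are updated by the Fermi or the death-birth rule, and the selection strength is at most an arbitrary constant $s_0$. We prove that a strategy that dominates its rival by a margin of at least $\Gamma/k$ is favored by selection from every initial site, and that the rival is opposed. The constant $\Gamma$ depends on $s_0$ and on bounds for the payoffs, but not on the size or structure of the network. The order $1/k$ is optimal. For evenly spread facilitators, the densities that make cooperation dominant in well-mixed prisoner's dilemma, snowdrift and stag-hunt games therefore suffice on all these networks, up to $O(1/k)$. Without facilitators, cooperation in the donation game needs a benefit-to-cost ratio of order $k$. Up to a constant factor, the rule $b/c>k$ thus remains a necessary condition beyond weak selection.

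## 1. Introduction

Evolutionary game theory relates the spread of a behavior to the payoff it earns. In a large well-mixed population a strictly dominant strategy, one that earns more against every population composition, eliminates its rival. In the prisoner's dilemma this strategy is defection. Mobilia showed that enough *facilitators*, individuals who cooperate with cooperators only and take no part in reproduction, reverse this outcome [1,2]. Ref. [1] determines the critical density of facilitators for three classes of games and ends by asking what happens on complex networks. Simulations on networks of degree four later gave lower thresholds, which were expected to approach the mean field value as the degree grows [3].

On a network, dominance does not settle the outcome, because a dominated strategy may have the better neighborhoods [4]. Success is then measured by comparing fixation probabilities with their neutral values [5]. The general results hold to first order in the selection strength $s$, on a given network. They include the rule $b/c>k$ for death-birth updating on large $k$-regular graphs [6,7] and its extension to all weighted graphs [8]. Small fixed $s$ can be treated on $\mathbb Z^d$ for $d\ge3$ [9], and arbitrary $s$ on cycles, stars and specially designed graphs [10–12]. For birth-death updating, $b>c$ is necessary for a cooperative advantage on every weighted network at every selection strength [13]. Computing fixation probabilities of games on graphs is hard in general [14]; see [15] for a recent review. The isothermal theorem and its robust version [16,17] hold at any selection strength, but they concern constant fitness.

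In this work we show that, at any bounded selection strength, a network of degree at least $k$ can offset a payoff disadvantage of order $1/k$ and no more (Theorem 1). We consider undirected networks with averaged payoffs, under the Fermi and death-birth rules. We assume no regularity, no expansion and no relation between $k$ and the population size. On regular networks we also show that the fixation probability of a dominant mutant tends to its well-mixed value as $k\to\infty$ (Theorem 2).

A law of large numbers does not give these results. Fixation may take arbitrarily long compared with $k$, and the payoffs of neighbors may differ by far more than $1/k$. We instead construct a function of the population state whose drift is positive in every mixed configuration. The construction combines several known devices: an exponential weight as in the Hopf–Cole transformation [18], perturbed test functions [19], composition with the mean field flow [20], and drift arguments for fixation [21]. The main new step is to separate a player's own strategy from its recent environment, so that each change of strategy causes a relative error of only $O(1/k)$.

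The paper is organized as follows. Section 2 defines the games, and Section 3 the dynamics and the main result. Section 4 treats the mean field equations and Section 5 finite populations. Section 6 applies the results to games with facilitators, and Section 7 concludes.

## 2. Evolutionary games with cooperation facilitators on networks

The $N$ players form a connected network with vertex set $V$ and weights $w_{xy}=w_{yx}\ge0$, where $w_{xx}=0$ and $\sum_{x,y}w_{xy}=1$. We set $\omega_x=\sum_yw_{xy}$, $\omega(U)=\sum_{x\in U}\omega_x$ and $p_{xy}=w_{xy}/\omega_x$. The network has **degree at least $k$** if
$$p_{xy}\le 1/k\qquad\text{for all }x,y.\tag{1}$$
For an unweighted graph, this says that the minimum degree is at least $k$. The effective population size is $n=1/\max_x\omega_x$, which equals $N$ on a regular graph. Summing $\omega_y\ge kw_{xy}$ over $y$ shows that $n\ge k$.

Each player uses strategy $\mathsf A$ or $\mathsf B$, and $\eta_x=1$ or $0$ accordingly. The local density of $\mathsf A$ is $\rho_x=(P\eta)_x=\sum_yp_{xy}\eta_y$. Player $x$ earns $\pi_x^{\mathsf A}(\rho_x)$ or $\pi_x^{\mathsf B}(\rho_x)$. These functions need not be linear.

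The games of Ref. [1] are a special case. Suppose that a fraction $z_x$ of the interactions of $x$ are with facilitators, and that $\rho$ is the local density of cooperators among the players. A cooperator ($\mathsf C$) and a defector ($\mathsf D$) then earn
$$\begin{aligned}\pi_x^{\mathsf C}(\rho)&=z_xm_{\mathsf{CC}}+(1-z_x)[m_{\mathsf{CC}}\rho+m_{\mathsf{CD}}(1-\rho)],\\ \pi_x^{\mathsf D}(\rho)&=(1-z_x)[m_{\mathsf{DC}}\rho+m_{\mathsf{DD}}(1-\rho)].\end{aligned}\tag{2}$$
The entries $(m_{\mathsf{CC}},m_{\mathsf{CD}},m_{\mathsf{DC}},m_{\mathsf{DD}})$ depend on three positive parameters:

- prisoner's dilemma (PD): $(b-c,\,-c,\,b,\,d-c)$, with $b>c$ and $b>d$;
- snowdrift game (SD): $(b-c,\,d-c,\,b,\,-c)$, with $b>c+d$;
- stag-hunt game (SH): $(b,\,-c,\,b-c,\,d-c)$, with $b>c>d$.

The PD with $c=d$ is the donation game.

**Definition.** $\mathsf A$ *dominates $\mathsf B$ with margin $\mu>0$ and bound $M\ge1$* if there are functions $f$ and $\delta\ge\mu$ on $[0,1]$ such that, for every $x$,
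$$\delta\le\pi_x^{\mathsf A}-f\le M\delta,\qquad \delta\le f-\pi_x^{\mathsf B}\le M\delta,\tag{3}$$
and if $\pi_x^{\mathsf A},\pi_x^{\mathsf B},f,\delta$ are $C^3$ and are bounded by $M$ together with their first three derivatives.

When the payoff functions do not depend on $x$, we take $f=(\pi^{\mathsf A}+\pi^{\mathsf B})/2$ and $\delta=(\pi^{\mathsf A}-\pi^{\mathsf B})/2$. The condition is then ordinary strict dominance, $\pi^{\mathsf A}-\pi^{\mathsf B}\ge2\mu$. It compares the two strategies in the *same* neighborhood, so a $\mathsf B$ player may still earn much more than an adjacent $\mathsf A$ player.

## 3. Dynamics, fixation probability and dominance

Let $s>0$ be the selection strength and $\pi_x$ the current payoff of $x$. We consider two update rules.

- **Fermi process (FP).** At rate 2, player $x$ picks $y$ with probability $p_{xy}$ and adopts its strategy with probability $1/(1+e^{s(\pi_x-\pi_y)})$.
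- **Death-birth process (DB).** At rate 1, player $x$ adopts the strategy of a player $y$ chosen with probability proportional to $p_{xy}e^{s\pi_y}$.

On a complete graph the FP is the process of Ref. [1], up to the unit of time.

One strategy eventually fixates. Let $\phi^{\mathsf A}(U)$ be the fixation probability of $\mathsf A$ when it initially occupies $U$. Let $\phi_x^{\mathsf A}$ and $\phi_x^{\mathsf B}$ be the fixation probabilities of a single mutant at $x$. Without selection $\sum_x\omega_x\eta_x$ is a martingale, so both equal $\omega_x$. We say that **selection favors $\mathsf A$ and opposes $\mathsf B$** if $\phi_x^{\mathsf A}>\omega_x>\phi_x^{\mathsf B}$ for every $x$. Averaging over $x$ gives the usual comparisons with $1/N$.

**Theorem 1.** *For every $s_0>0$ and $M\ge1$ there are $\Gamma,\gamma>0$ with the following property. Consider the FP or DB on a network of degree at least $k$, with $0<s\le s_0$. Suppose that $\mathsf A$ dominates $\mathsf B$ with bound $M$ and margin $\mu\ge\Gamma/k$. Then, for every $x\in V$ and $U\subseteq V$,*
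$$\phi_x^{\mathsf A}\ge\omega_x(1+\gamma s\mu n),\qquad\phi_x^{\mathsf B}\le\omega_xe^{-\gamma s\mu n},\tag{4}$$
$$\phi^{\mathsf A}(U)\ge1-e^{-\gamma s\mu n\,\omega(U)}.\tag{5}$$
*From any state, the mean time until one strategy fixates is at most $1/(\gamma s\mu w_*)$, where $w_*$ is the smallest weight of a cut.*

On an unweighted graph $w_*\ge N^{-2}$, so the time bound is polynomial in $N$.

In the proof, $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on $s_0$ and $M$. For functions on $V$ we write $\langle h,h'\rangle=\sum_x\omega_xh_xh'_x$, $\|h\|^2=\langle h,h\rangle$ and $\|h\|_1=\langle1,|h|\rangle$. Products are taken sitewise. The operator $P$ is self-adjoint and is a contraction for $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$.

We first extend the transition rates to $u\in[0,1]^V$. Let $\rho=Pu$, and let $\pi_y^{\mathsf A},\pi_y^{\mathsf B},f_y,\delta_y$ denote values at $\rho_y$. With $F(t)=2/(1+e^{-t})$, the rates of the FP are
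$$T_x^+=\sum_yp_{xy}u_yF(s\pi_y^{\mathsf A}-s\pi_x^{\mathsf B}),\qquad T_x^-=\sum_yp_{xy}(1-u_y)F(s\pi_y^{\mathsf B}-s\pi_x^{\mathsf A}),\tag{6}$$
and those of DB are
$$T^\pm=\frac{Z^\pm}{Z^++Z^-},\qquad Z^+=P(ue^{s\pi^{\mathsf A}}),\qquad Z^-=P((1-u)e^{s\pi^{\mathsf B}}).\tag{7}$$
When $u=\eta$, a $\mathsf B$ player at $x$ switches at rate $T_x^+$, and an $\mathsf A$ player at rate $T_x^-$. For both rules,
$$T^+\asymp\rho,\qquad T^-\asymp1-\rho,\qquad\lambda:=T^++T^-\asymp1.\tag{8}$$

If both strategies had the payoff function $f$, player $x$ would copy $y$ at rate $p_{xy}G_{xy}$. Here $G_{xy}=F(sf_y-sf_x)$ for the FP, and $G_{xy}=e^{sf_y}/(Pe^{sf})_x$ for DB. We isolate the effect of dominance by writing
$$T_x^+=\sum_yp_{xy}G_{xy}u_y+e_x^+,\qquad T_x^-=\sum_yp_{xy}G_{xy}(1-u_y)-e_x^-,$$
and we set $q=(1-u)e^++ue^-$. Spatial variation of $\rho$ is measured by
$$\theta_x^2=\sum_yp_{xy}(\rho_y-\rho_x)^2,\qquad\theta_{xy}=|\rho_y-\rho_x|+\theta_x+\theta_y.$$
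Finally, let $(g,R)=(f'/2,I)$ for the FP and $(g,R)=(f',P)$ for DB.

**Lemma 1.** *We have $G_{xy}\asymp1$, $|G_{xy}-1|\lesssim s(|\rho_y-\rho_x|+\theta_x)$, and*
$$G_{xy}=1+sg(\rho_x)[\rho_y-(R\rho)_x]+O(s\theta_{xy}^2).\tag{9}$$
*Moreover, $0\le e^\pm\lesssim s(\delta+\theta)$ and*
$$s\langle\delta,u(1-u)\rangle\lesssim\langle1,q\rangle\lesssim s\min\{\langle1,u\rangle,\langle1,1-u\rangle\}.\tag{10}$$

*Proof.* The statements on $G$ follow from Taylor's formula around $\rho_x$. For DB, first divide the numerator and the denominator by $e^{sf_x}$.

For the FP, (3) gives
$$e_x^+\asymp s\sum_yp_{xy}u_y(\delta_x+\delta_y),\qquad e_x^-\asymp s\sum_yp_{xy}(1-u_y)(\delta_x+\delta_y).$$
For DB, let $\bar Z^\pm$ be $Z^\pm$ with both payoffs replaced by $f$. Then
$$e^+=e^-\asymp(Z^+-\bar Z^+)\bar Z^-+\bar Z^+(\bar Z^--Z^-)\asymp s\,[(1-\rho)P(u\delta)+\rho P((1-u)\delta)].$$
The bound on $e^\pm$ follows from $P\delta\le\delta+M\theta$. For both rules, the symmetry of $w$ gives
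$$\langle1,q\rangle\asymp s\langle\delta,\,u(1-R\rho)+(1-u)R\rho\rangle.$$
For $t\in[0,1]$, the number $u(1-t)+(1-u)t$ lies between $u(1-u)$ and $\min\{u+t,2-u-t\}$. Since $\langle1,R\rho\rangle=\langle1,u\rangle$, this proves (10). ∎

## 4. When does the dominant strategy gain ground in the mean field dynamics?

We consider the mean field equation for $u$ together with a companion equation for $v$:
$$\dot u=T^+(u)-\lambda(u)u,\qquad\dot v=T^+(u)-\lambda(u)v.\tag{11}$$
Both fields stay in $[0,1]^V$. Their difference $\xi=u-v$ satisfies $\dot\xi=-\lambda\xi$, so it decays at a uniform exponential rate.

The second field is needed because of the fluctuations. Concavity controls spatial variation, but a concave function of $u_x$ loses too much whenever player $x$ changes strategy. In Section 5 the field $u$ will jump and $v$ will not. We therefore look for a Lyapunov function that is concave in $v$ and nearly affine in each $\xi_x$.

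Define
$$\mathcal G=\sum_{x,y}w_{xy}(v_x-v_y)^2,\qquad\mathcal D=\mathcal G+\|P\xi\|^2.$$
Since $\rho-v=(P-I)v+P\xi$, Jensen's inequality and the triangle inequality give
$$\|\rho-v\|^2+\|\theta\|^2+\|(I-P)\rho\|^2+\sum_{x,y}w_{xy}\left[(v_y-\rho_x)^2+\theta_{xy}^2\right]\lesssim\mathcal D.\tag{12}$$

### 4.1. The effect of unequal neighborhoods

Unequal neighborhoods make $G$ asymmetric. The next lemma shows that a steep enough exponential weight absorbs this asymmetry on every network.

**Lemma 2.** *There are $K,c_1,C_1>0$, depending only on $s_0$ and $M$, such that $\psi(t)=e^{-sKt}$ satisfies, for all $u,v\in[0,1]^V$,*
$$\sum_{x,y}w_{xy}\psi(v_x)G_{xy}(v_y-v_x)\ge c_1s\,\mathcal G-C_1s\|P\xi\|^2.$$

*Proof.* In this proof $K$ is large and the implicit constants do not depend on it. Write $\psi_x=\psi(v_x)$ and
$$\Delta_{xy}=|v_x-v_y|,\qquad E_{xy}=\Delta_{xy}|\psi_x-\psi_y|/s,\qquad E=\sum_{x,y}w_{xy}E_{xy}.$$
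The inequalities $e^{t}-1\ge t$ and $1-e^{-st}\gtrsim s\min\{t,1\}$ give
$$E_{xy}\ge K\min\{\psi_x,\psi_y\}\Delta_{xy}^2,\qquad E_{xy}\gtrsim\max\{\psi_x,\psi_y\}\Delta_{xy}\min\{K\Delta_{xy},1\}.\tag{13}$$
In particular, $E_{xy}\gtrsim\psi_x\Delta_{xy}^2$.

We claim that every path $x,y,y'$ satisfies
$$\psi_x(\Delta_{xy}^2+\Delta_{yy'}^2)\lesssim\frac K{\log K}(E_{xy}+E_{yy'}).\tag{14}$$
Only the term $\psi_x\Delta_{yy'}^2$ needs attention. If $K\Delta_{xy}\ge(\log K)/(2s_0)$, then (13) gives $\psi_x\lesssim(K/\log K)E_{xy}$, and $\Delta_{yy'}\le1$. Otherwise $\psi_x\le\sqrt K\,\psi_y$, so that $\psi_x\Delta_{yy'}^2\lesssim\sqrt K\,E_{yy'}$. This proves (14).

Now use
$$|\rho_y-\rho_x|\le|\rho_y-v_y|+\Delta_{xy}+|v_x-\rho_x|,\qquad(\rho_y-v_y)^2\le2\sum_{y'}p_{yy'}\Delta_{yy'}^2+2(P\xi)_y^2.$$
Average (14) with the weights $\omega_xp_{xy}p_{yy'}$, under which each of the two edges has distribution $w$. This gives
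$$\sum_{x,y}w_{xy}\min\{\psi_x,\psi_y\}\theta_{xy}^2\lesssim\sum_x\omega_x\psi_x\theta_x^2\lesssim\frac K{\log K}E+\|P\xi\|^2.\tag{15}$$

If $v_y\ge v_x$, the two orientations of the edge $xy$ contribute
$$w_{xy}\Delta_{xy}\left[(\psi_x-\psi_y)G_{xy}+\psi_y(G_{xy}-G_{yx})\right]$$
to the sum in the lemma. Here $\psi_y$ is the smaller weight, $G_{xy}\asymp1$ and $|G_{xy}-G_{yx}|\lesssim s\theta_{xy}$. By the Cauchy–Schwarz inequality, (13) and (15), the sum is at least
$$\frac{sE}C-Cs\left(\frac EK\right)^{1/2}\left(\frac K{\log K}E+\|P\xi\|^2\right)^{1/2}.$$
For large $K$, this is at least $sE/(2C)-Cs\|P\xi\|^2$. Fix such a $K$ and use $E\ge Ke^{-s_0K}\mathcal G$. ∎

### 4.2. A Lyapunov function

From now on $K$ is fixed. Set
$$\Phi(t)=\int_0^t\psi,\qquad\chi=\psi(\rho),\qquad Q=(2I-P)^{-1}(I-P).$$
The operator $(2I-P)^{-1}=\sum_{j\ge0}2^{-j-1}P^j$ is a contraction in all three norms. For constants $\kappa,\Lambda>0$, define
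$$\Theta(u,v)=\langle1,\Phi(v)\rangle+\langle\chi,\xi\rangle+s\left(\Theta_1-\kappa\|P\xi\|^2-\Lambda\|\delta\xi\|^2\right),\tag{16}$$
where
$$\Theta_1=\tfrac K2\langle\chi\xi,P\xi\rangle+K\langle\chi\xi,Q\rho\rangle+\langle\chi g(\rho)\xi,Q(I+R)\rho\rangle.$$
The role of $\Theta_1$ is to cancel terms of $\dot\Theta$ that are linear in the spatial variation, which the quadratic quantity $\mathcal D$ cannot absorb.

**Lemma 3.** *There are $\kappa,\Lambda,\varepsilon>0$, depending only on $s_0$ and $M$, such that along (11), whenever $\|\xi\|_\infty\le\varepsilon$,*
$$\dot\Theta\gtrsim s\langle\delta,u(1-u)\rangle.$$

*Proof.* Let $\|\xi\|_\infty\le\varepsilon\le1$. In Steps 1–3 the constants do not depend on $\kappa$, $\Lambda$ or $\varepsilon$. Errors will be bounded by
$$\mathcal E=\varepsilon\mathcal D+\varepsilon\langle1,q\rangle+\|\delta\xi\|\sqrt{\mathcal D}.$$

*Step 1: comparison with the neutral flow.* Write
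$$\dot u=(P-I)u+\nu,\qquad\dot\rho=(P-I)\rho+P\nu,\qquad\dot\xi=-\xi+\sigma.$$
Then $\sigma=(1-\lambda)\xi$ and $\nu=\nu^{(1)}+\nu^{(2)}+q$, where
$$\nu_x^{(1)}=\sum_yp_{xy}(G_{xy}-1)(v_y-v_x),\qquad\nu_x^{(2)}=\sum_yp_{xy}(G_{xy}-1)(\xi_y-\xi_x).$$
Since $\lambda_x=\sum_yp_{xy}G_{xy}+e_x^+-e_x^-$, Lemma 1 gives $|\lambda-1|\lesssim\theta+\delta$. Lemma 1 and (12) then give
$$\|\nu^{(1)}\|_1\lesssim\mathcal D,\quad\|\nu^{(1)}\|\lesssim\sqrt{\mathcal D},\quad\|\nu^{(2)}\|\lesssim\varepsilon\sqrt{\mathcal D},\quad\|\sigma\|\lesssim\varepsilon\sqrt{\mathcal D}+\|\delta\xi\|.\tag{17}$$
In particular $\|\dot\rho-Pq\|\lesssim\sqrt{\mathcal D}$, so every field $h$ satisfies
$$|\langle\dot\rho,h\rangle|\lesssim\sqrt{\mathcal D}\,\|h\|+\langle1,q\rangle\|h\|_\infty.\tag{18}$$

Let $\beta$ be either of the functions $\psi$ and $\psi g$, evaluated at $\rho$. Let $L$ be one of the operators $I$, $Q$ and $Q(I+R)$, all of which commute with $P$. We have $P(\beta\xi)=\beta P\xi+O(\varepsilon\theta)$, and hence
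$$\|P(\beta\xi)\|\lesssim\sqrt{\mathcal D},\qquad|\langle\beta\xi,PL\nu\rangle|=|\langle P(\beta\xi),L\nu\rangle|\lesssim\mathcal E.\tag{19}$$
For the second bound, pair $\|\nu^{(1)}+q\|_1$ with $\|P(\beta\xi)\|_\infty\lesssim\varepsilon$, and pair $\|\nu^{(2)}\|$ with $\|P(\beta\xi)\|$.

*Step 2: the first two terms of $\Theta$.* By (11),
$$\dot v_x=\sum_yp_{xy}G_{xy}(v_y-v_x+\xi_y)+q_x+(e_x^+-e_x^-)\xi_x.$$
The derivative of $\langle1,\Phi(v)\rangle+\langle\chi,\xi\rangle$ is therefore exactly
$$\begin{aligned}&\sum_{x,y}w_{xy}\psi(v_x)G_{xy}(v_y-v_x)+\langle\psi(v),q\rangle+\sum_{x,y}w_{xy}\xi_x\left[\psi(v_y)G_{yx}-\chi_xG_{xy}\right]\\&\qquad+\langle\psi(v)-\chi,(e^+-e^-)\xi\rangle-sK\langle\chi\xi,\dot\rho\rangle.\end{aligned}\tag{20}$$
The fourth term is $O(s\mathcal E)$, because $|\psi(v)-\chi|\lesssim s|v-\rho|$. By (19), the fifth is $sK\langle\chi\xi,(I-P)\rho\rangle+O(s\mathcal E)$.

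The bracket in the third term equals $(\psi(v_y)-\chi_x)G_{yx}+\chi_x(G_{yx}-G_{xy})$. By (9), this is
$$-sK\chi_x(v_y-\rho_x)+s\chi_xg(\rho_x)\left[\rho_x-(R\rho)_y-\rho_y+(R\rho)_x\right]+O\!\left(s(v_y-\rho_x)^2+s\theta_{xy}^2\right).$$
We average over $y$ with weights $p_{xy}$, use $\rho-Pv=P\xi$, and bound the remainder by (12). The last three terms of (20) then add up to $s\mathcal B+O(s\mathcal E)$, where
$$\mathcal B=K\langle\chi\xi,P\xi\rangle+K\langle\chi\xi,(I-P)\rho\rangle+\langle\chi g(\rho)\xi,(I-P)(I+R)\rho\rangle.$$

*Step 3: the remaining terms.* For $L=Q$ or $L=Q(I+R)$,
$$\frac d{dt}\langle\beta\xi,L\rho\rangle=-\langle\beta\xi,(2I-P)L\rho\rangle+\langle\beta\xi,PL\nu\rangle+\langle\beta\sigma,L\rho\rangle+\langle\dot\rho,\beta'(\rho)\xi L\rho\rangle.$$
Similarly,
$$\frac d{dt}\langle\chi\xi,P\xi\rangle=-2\langle\chi\xi,P\xi\rangle+\langle P(\chi\xi),\sigma\rangle+\langle\chi\sigma,P\xi\rangle+\langle\dot\rho,\psi'(\rho)\xi P\xi\rangle.$$
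We have $\|L\rho\|\lesssim\sqrt{\mathcal D}$ and $\|L\rho\|_\infty\lesssim1$. By (17)–(19), the last three terms of each identity are $O(\mathcal E)$. Hence
$$\dot\Theta_1=-\mathcal B+O(\mathcal E).$$
Finally, (17) and (18) give
$$-\frac d{dt}\|P\xi\|^2=2\|P\xi\|^2-2\langle P\xi,P\sigma\rangle=2\|P\xi\|^2+O(\mathcal E),$$
$$-\frac d{dt}\|\delta\xi\|^2=2\langle\lambda,\delta^2\xi^2\rangle-2\langle\dot\rho,\delta'(\rho)\delta\xi^2\rangle=2\langle\lambda,\delta^2\xi^2\rangle+O(\varepsilon\mathcal E).$$

*Step 4: choice of constants.* Take $\kappa=C_1$, add these identities and apply Lemma 2. The terms $\mathcal B$ cancel. Since $\psi\gtrsim1$ and $\lambda\gtrsim1$,
$$\dot\Theta\ge c_2\left(s\mathcal D+\langle1,q\rangle+s\Lambda\|\delta\xi\|^2\right)-C_2s(1+\Lambda\varepsilon)\mathcal E,$$
where $c_2,C_2>0$ do not depend on $\Lambda$ or $\varepsilon$. Choose $\Lambda=2C_2^2/c_2^2$, so that
$$2C_2\|\delta\xi\|\sqrt{\mathcal D}\le c_2\left(\mathcal D/2+\Lambda\|\delta\xi\|^2\right).$$
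Then choose $\varepsilon\le\min\{1,1/\Lambda\}$ with $2C_2\varepsilon\max\{1,s_0\}\le c_2/2$. We obtain $\dot\Theta\ge c_2\langle1,q\rangle/2$, and (10) completes the proof. ∎

The degree condition (1) has not been used so far. It enters only through the fluctuations.

## 5. When does selection favor the dominant strategy in finite populations?

We attach to the random state $\eta$ a field $v$ that solves $\dot v=T^+(\eta)-\lambda(\eta)v$. The pair $(\eta,v)$ is a Markov process, whose generator we denote by $\mathcal L$.

Lemma 3 does not apply to this pair directly, since $\eta-v$ is not small. We therefore evaluate $\Theta$ on a deterministic forecast. For $\tau\ge1$, define
$$\Psi(u,v)=\Theta(u(\tau),v(\tau)),$$
where $(u(t),v(t))$ solves (11) with initial value $(u,v)$. Along this solution set
$$I_y=\int_0^\tau\lambda_y\,dt\asymp\tau.$$
For large $\tau$ we have $\|\xi(\tau)\|_\infty\le\varepsilon$, whatever the initial value. Until $\tau$ is fixed, constants that depend on it carry a subscript $\tau$.

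### 5.1. The influence of one player

In this subsection a prime denotes differentiation with respect to the initial value $u_y$.

**Lemma 4.** *For all initial values in $[0,1]^V\times[0,1]^V$,*
$$\Psi'=O_\tau(\omega_y),\qquad\Psi''=-2s\Lambda\omega_y\delta_y^2e^{-2I_y}+O_\tau(s\omega_y/k),$$
*where $\delta_y=\delta(\rho_y(\tau))$. The derivatives of $\delta_y$ and $I_y$ with respect to $u_y$ are $O_\tau(1/k)$.*

*Proof.* Let $W=P+P^2$. Each factor $F(\cdots)$ or $e^{s\pi}$ in (6) and (7) equals $1+O(s)$. It depends on $u$ only through local densities, and its first two derivatives are $O(s)$. Hence, in any direction $h$ and at every site,
$$DT^\pm[h]=\pm Ph+O(sW|h|),\qquad D^2T^\pm[h,h]=O\!\left(s\,\|P|h|\|_\infty W|h|\right).\tag{21}$$
For DB these bounds hold first for $Z^\pm$. They pass to the quotient because $Z^++Z^-=1+O(s)$ has derivative $O(sW|h|)$. In particular, $D\lambda[h]=O(sW|h|)$.

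Differentiating (11) gives
$$\dot u'=-\lambda u'+O(W|u'|),\qquad\dot v'=-\lambda v'+O(W|u'|),$$
with $u'(0)=\mathbf 1_y$ and $v'(0)=0$. Thus $|u'(t)|\le e^{CtW}\mathbf 1_y$. Write
$$u'(t)=e^{-\int_0^t\lambda_y}\mathbf 1_y+\tilde u(t).$$
For $t\le\tau$, each of $|\tilde u|$, $|v'|$ and $W|u'|$ is bounded by $C_\tau e^{C\tau W}(I+P)P\mathbf 1_y$. Now $\|P\mathbf 1_y\|_1=\omega_y$, and $\|P\mathbf 1_y\|_\infty\le1/k$ by (1). Consequently,
$$\tilde u,\ v',\ W|u'|\quad\text{are }O_\tau(\omega_y)\text{ in }\|\cdot\|_1\text{ and }O_\tau(1/k)\text{ in }\|\cdot\|_\infty.\tag{22}$$
This proves the statement about $\delta_y$ and $I_y$.

For $h=u$ or $h=v$, a second differentiation gives
$$\dot h''=DT^+[u'']-D\lambda[u'']h-\lambda h''+\left\{D^2T^+[u',u']-D^2\lambda[u',u']h-2D\lambda[u']h'\right\}.$$
By (21) and (22), the term in braces is $O_\tau(s\omega_y/k)$ in $\|\cdot\|_1$. Gronwall's inequality yields
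$$\|u''\|_1+\|v''\|_1=O_\tau(s\omega_y/k).\tag{23}$$

By (16), we can write
$$\Theta=\langle1,u\rangle+s\sum_x\omega_x\,\mathcal F\big(\xi_x;\,v_x,\rho_x,(P\xi)_x,(Q\rho)_x,(Q(I+R)\rho)_x\big).$$
The function $\mathcal F$ has bounded first and second derivatives, uniformly in $s\le s_0$, and $\partial_\xi^2\mathcal F=-2\Lambda\delta(\rho_x)^2$. Its six arguments are linear in $(u,v)$.

By (22), the first derivatives of all six arguments are $O_\tau(\omega_y)$ in $\|\cdot\|_1$, and those of the last five are $O_\tau(1/k)$ in $\|\cdot\|_\infty$. The chain rule and (23) therefore give $\Psi'=O_\tau(\omega_y)$ and
$$\Psi''=-2s\Lambda\langle\delta^2,(\xi')^2\rangle+O_\tau(s\omega_y/k).$$
It remains to insert $\xi'=e^{-I_y}\mathbf 1_y+\tilde u-v'$ and use (22) once more. ∎

### 5.2. Drift and fixation

Let $H_y=|\eta_y-(P\eta)_y|$. By (8), player $y$ switches at a rate $r_y\asymp H_y$. The total weight of discordant pairs is
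$$H=\sum_y\omega_yH_y=\sum_{x,y}w_{xy}\mathbf 1_{\{\eta_x\ne\eta_y\}}.$$

**Lemma 5.** *There are $\tau$ and $\Gamma$, depending only on $s_0$ and $M$, such that $\mu k\ge\Gamma$ implies $\mathcal L\Psi\gtrsim s\mu H$ at every state $(\eta,v)$.*

*Proof.* The drift of $\eta_y$ is $(1-2\eta_y)r_y=T_y^+-\lambda_y\eta_y$, which agrees with (11). Expand each jump of $\Psi$ to second order. The first-order terms and the motion of $v$ add up to the derivative of $\Psi$ along (11), which is $\dot\Theta$ at time $\tau$. Lemmas 3 and 4 give
$$\mathcal L\Psi\ge s\sum_y\omega_y\left[C^{-1}\delta_yu_y(1-u_y)-CH_y\delta_y^2e^{-2I_y}-C_\tau H_y/k\right].\tag{24}$$
Here $u_y$ and $\delta_y$ are taken at time $\tau$ on the solution started from $(\eta,v)$. We have used that $\delta_y$ and $I_y$ vary by $O_\tau(1/k)$ as the initial value $u_y$ runs over $[0,1]$.

Next we show that, with a constant independent of $\tau$,
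$$u_y(\tau)(1-u_y(\tau))\gtrsim H_ye^{-I_y}.\tag{25}$$
Suppose that $\eta_y=0$; the other case is symmetric. For $t\le1$ we have $u(t)\gtrsim\eta$, and hence $T_y^+\gtrsim(P\eta)_y=H_y$. Solving (11) gives
$$u_y(\tau)\ge e^{-I_y}\int_0^1T_y^+\,dt\gtrsim H_ye^{-I_y},\qquad1-u_y(\tau)\ge e^{-I_y}.$$
One of $u_y(\tau)$ and $1-u_y(\tau)$ is at least $1/2$, and $H_y\le1$. This proves (25).

The first term of (24) thus carries a factor $\delta_ye^{-I_y}$, whereas the second carries its square. Fix $\tau$ so large that the second is at most half of the first. Since $\delta_y\ge\mu$ and $I_y\le C\tau$, we are left with
$$\mathcal L\Psi\ge sH(\mu/C_\tau-C_\tau/k).$$
This proves the lemma. ∎

From now on $\tau$ is fixed, and we drop the subscript.

*Proof of Theorem 1.* Before fixation, $H\ge w_*$. Since $|\Psi|\lesssim1$, Lemma 5 and Dynkin's formula give the bound on the mean time.

By Lemma 4, a switch at $y$ changes $\Psi$ by an amount $J_y=O(\omega_y)$. Let $\alpha=\gamma_0s\mu n$, where $\gamma_0$ depends only on $s_0$ and $M$. Recall that $\omega_y\le1/n$ and $s\mu\le s_0M$. For small $\gamma_0$ we have $|\alpha J_y|\le1$ and
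$$e^{\alpha\Psi}\mathcal Le^{-\alpha\Psi}=-\alpha\mathcal L\Psi+\sum_yr_y\left(e^{-\alpha J_y}-1+\alpha J_y\right)\le-\frac{\alpha s\mu H}C+\frac{C\alpha^2H}n\le0.$$
Thus $e^{-\alpha\Psi}$ is a bounded supermartingale.

Start from $\eta=v=\mathbf 1_U$, and let $\Psi_0$ be the initial value of $\Psi$. After fixation $v$ converges to $\eta$. Hence $\Psi$ tends to $\Phi(1)$ if $\mathsf A$ fixates, and to $0$ otherwise. It follows that
$$\phi^{\mathsf A}(U)\ge\frac{1-e^{-\alpha\Psi_0}}{1-e^{-\alpha\Phi(1)}},\qquad1-\phi^{\mathsf A}(U)\le\frac{e^{\alpha(\Phi(1)-\Psi_0)}-1}{e^{\alpha\Phi(1)}-1}.\tag{26}$$

The forecast from this initial state has $\xi\equiv0$, so $\Psi_0=\langle1,\Phi(u(\tau))\rangle$. By (10) and $G-1=O(s)$,
$$\left|\frac d{dt}\langle1,u\rangle\right|=|\langle1,\nu\rangle|\lesssim s\min\{\langle1,u\rangle,\langle1,1-u\rangle\}.$$
Also $e^{-sK}\le\psi\le1$ on $[0,1]$. For a suitable $a=1+Cs$, we therefore have
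$$\Psi_0\ge\omega(U)/a,\qquad\Phi(1)-\Psi_0\le a(1-\omega(U)),\qquad1/a\le\Phi(1)\le1.$$
The first inequality in (26) now gives (5).

For single mutants, take $U=\{x\}$ and $U=V\setminus\{x\}$. For $t>0$ we have
$$\frac t{1+t}\le1-e^{-t}\le\frac t{1+t/2},\qquad te^{t/2}\le e^t-1\le te^t.$$
Since $\alpha\omega_x\lesssim s$, (26) yields
$$\phi_x^{\mathsf A}\ge\omega_x\frac{1+\alpha/2}{1+Cs},\qquad\phi_x^{\mathsf B}\le\omega_x\exp\left(Cs-\frac\alpha{2a}\right).$$
Finally, $n\ge k$ implies $\alpha\ge\gamma_0\Gamma s$. Enlarging $\Gamma$ absorbs the terms $Cs$ and proves (4). ∎

### 5.3. The case of regular networks

When all $\omega_x$ are equal, the limiting fixation probability can be identified. This is an asymptotic counterpart of the isothermal theorem [16] for games with a dominant strategy.

**Theorem 2.** *Fix $s>0$ and $C^3$ payoff functions with $\pi^{\mathsf A}>\pi^{\mathsf B}$ on $[0,1]$, common to all players. For the FP and DB,*
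$$\phi_x^{\mathsf A}\longrightarrow1-e^{-s[\pi^{\mathsf A}(0)-\pi^{\mathsf B}(0)]}\qquad(k\to\infty),$$
*uniformly over all sites $x$ of all networks of degree at least $k$ with $\omega\equiv1/N$.*

*Proof.* Let $\zeta=e^{s[\pi^{\mathsf A}(0)-\pi^{\mathsf B}(0)]}$ and fix an integer $j$. While there are at most $j$ mutants, every $\rho_x$ is at most $j/k$. Since $p_{xy}=p_{yx}$,
$$\sum_{x:\eta_x=0}\rho_x=\sum_{x:\eta_x=1}(1-\rho_x).$$
By (6) and (7), the total rates of gaining and of losing a mutant therefore have ratio $\zeta(1+O(j/k))$. By comparison with the gambler's ruin problem, the probability of reaching $j$ mutants tends to $(1-\zeta^{-1})/(1-\zeta^{-j})$. By (5), fixation then follows with probability at least $1-e^{-\gamma s\mu j}$, once $k\ge\Gamma/\mu$. Let $j\to\infty$. ∎

## 6. When does selection favor cooperation in games with facilitators?

### 6.1. Evenly spread facilitators

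Let $z_x=z$ for all $x$. By (2), the difference $\pi^{\mathsf C}-\pi^{\mathsf D}$ is affine in $\rho$, so dominance is decided at the endpoints.

| Game | Difference at $\rho=0$ | Difference at $\rho=1$ | $z_+$ |
|---|---|---|---|
| PD | $(b+d-c)z-d$ | $bz-c$ | $\max\{c/b,\ d/(b+d-c)\}$ |
| SD | $d+(b-c-d)z$ | $bz-c$ | $c/b$ |
| SH | $(b+d)z-d$ | $c+(b-c)z$ | $d/(b+d)$ |

The values $z_+$ are the upper bounds on the critical density found in Ref. [1] for large well-mixed populations. For $z>z_+$, cooperation dominates with a margin of at least a constant times $z-z_+$. In the PD, let $z_-=\min\{c/b,\ d/(b+d-c)\}$. For $z<z_-$, defection dominates with a margin of at least a constant times $z_--z$. Theorem 1 gives the following.

**Corollary 1.** *Fix one of the three games and $s_0$. There is $\Gamma'$ such that, for the FP and DB with $0<s\le s_0$ and $z_x\equiv z$, on every network of degree at least $k$:*

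- *when $z\ge z_++\Gamma'/k$, selection favors cooperation and opposes defection;*
- *in the PD, when $z\le z_--\Gamma'/k$, selection favors defection and opposes cooperation.*

*In the donation game, the transition thus lies within $\Gamma'/k$ of $c/b$.*

For the donation game without facilitators, divide the payoffs by $b$ and multiply $s$ by $b$. Defection then dominates with bound $1$ and margin $c/(2b)$.

**Corollary 2.** *Consider the donation game without facilitators, under the FP or DB with $0<sb\le s_0$. On every network of degree at least $k$, selection opposes cooperation and favors defection whenever*
$$\frac bc\le\frac k{2\Gamma(s_0,1)}.$$

### 6.2. Unevenly spread facilitators

Consider the donation game with $t_x=z_x-c/b$, and suppose that $0<t\le t_x\le\ell t$ for all $x$. With $f(\rho)=(b-c)\rho+bt(\tfrac12-\rho)$, (2) gives
$$\pi_x^{\mathsf C}-f=\tfrac{bt}2+b(t_x-t)(1-\rho),\qquad f-\pi_x^{\mathsf D}=\tfrac{bt}2+b(t_x-t)\rho.$$
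So (3) holds with $\delta=bt/2$ and a bound depending only on $b$ and $\ell$. Selection favors cooperation once $kt$ exceeds a constant depending on $s_0$, $b$ and $\ell$. The same argument with $-t$ in place of $t$ applies to defection when $t\le-t_x\le\ell t$.

For example, take an unweighted graph with $N'$ vertices and minimum degree $k$, where $k/\log N'\to\infty$. Make each vertex a facilitator independently with a fixed probability $z<1$. By Hoeffding's inequality, all $z_x$ equal $z+o(1)$ with probability tending to one. For $s\le s_0$, selection then favors cooperation on every connected component of players if $z>c/b$, and defection if $z<c/b$.

### 6.3. Can the conditions be weakened?

**The order $1/k$ is optimal.** Consider the FP for the donation game on a complete graph of $k+1$ players. In every mixed state, a defector's payoff exceeds a cooperator's by
$$c-bz+b(1-z)/k.$$
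Hence, for $c/b<z<c/b+(1-z)/k$, cooperation is strictly dominant and yet is opposed at every $s>0$.

For DB without facilitators on a $k$-regular graph with $N>2k$, a uniformly placed cooperator has fixation probability above $1/N$ for small $s$ when $b/c>(N-2)/(N/k-2)$ [7,8]. This threshold tends to $k$ as $N\to\infty$, so the order $k$ in Corollary 2 is also optimal.

**Dominance is needed for a fast takeover.** Fix $s$ and payoff functions common to all players. If $\mathsf A$ is strictly dominant, Theorem 1 and Markov's inequality show that a single mutant takes over in polynomial time with probability bounded away from zero, on all regular graphs of large degree.

Suppose instead that $\pi^{\mathsf A}(\rho)<\pi^{\mathsf B}(\rho)$ for some $\rho$. On a complete graph, the number of mutants must then cross an interval of length proportional to $N$ against a fixed bias. Each attempt succeeds with exponentially small probability, and attempts occur at rate $O(N)$. A takeover in polynomial time is therefore exponentially unlikely. In all three games, $z_+$ is thus the exact threshold for a fast takeover by cooperators on all regular graphs of large degree.

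## 7. Conclusion

We have bounded the extent to which population structure can overturn payoff dominance. For the Fermi and death-birth rules with averaged payoffs and bounded selection strength, an undirected network of degree at least $k$ can offset a margin of order $1/k$ at most, whatever its size and shape. The well-mixed dominance thresholds for evenly spread facilitators therefore carry over to all such networks, up to $O(1/k)$. Without facilitators, cooperation in the donation game requires $b/c$ to be at least of order $k$.

The constant $\Gamma$ produced by the proof is very large and grows quickly with $s_0$. The results do not cover selection strengths that grow with $k$, which is what accumulated payoffs amount to on regular graphs. Nor do they decide whether cooperation beats the neutral value when neither strategy dominates. Finding the best constant $\Gamma(s_0,1)$ would give the precise form of the rule $b/c>k$ as a necessary condition at finite selection strength.
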